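\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{korr}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{de}[theo]{Definition}
\newtheorem{remark}[theo]{Remark}
\newcommand{\E}[1]{\mathbf{E}\{#1\}}
\newcommand{\pk}[1]{\mathbf{P}\{#1\}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ve}{\varepsilon}
\newcommand{\QED}{\hfill$\Box$\medskip}
\newcommand{\pf}[1]{\noindent\textsc{Proof of #1.}\ }

\begin{document}

\centerline{\Large On Product Convolutions at the Critical Index}
\bigskip
\centerline{Claude. Autonomous unpublished manuscript}
\bigskip

\noindent{\bf Abstract:} Let $R$ and $S$ be independent positive random variables, where the distribution function of $S$ is $x^\alpha L(x)$ with $\alpha>0$ and $L$ slowly varying at 0. We ask for which $R$ the product $RS$ is regularly varying at 0 with the same index $\alpha$. Suppose that $\E{S^{-\alpha}}=\infty$, and that $L$ either does not tend to 0 or has the order of a monotone function. Then the necessary and sufficient condition is $\pk{R\le x}=o(\pk{RS\le x})$. No regularity of $R$ and no condition on the Mellin transform of $S$ is needed. The result can fail if $L$ is only required to be within a slowly growing unbounded factor of a monotone function. When $\E{S^{-\alpha}}<\infty$, a corresponding criterion holds for all $R$ exactly when the Mellin transform has no zero on the critical line. For beta distributed $S$ the condition reduces to the slow variation of a truncated moment of $1/R$.

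\medskip
\noindent{\it AMS 2020 subject classification:} Primary 60E05; Secondary 60G70, 26A12, 40E05.

\medskip
\noindent{\it Key words and phrases:} Random scaling; beta-product convolution; regular variation; lower tail asymptotics; cancellation property; Riesz product.

\section{Introduction}
A positive risk $R$ that is deflated by an independent positive factor $S$ is observed as
\begin{equation}\label{model}
W=RS .
\end{equation}
We write $H,G,F$ for the distribution functions (dfs) of $R,S,W$, and $RV_\gamma$ for regular variation at 0 with index $\gamma$. Regular variation of $F$ governs the sample minima of $W$, so one would like to know exactly what it requires of $H$.

Theorem 4.1 of Hashorva (2010) treats this question for a beta variable $S=B_{\alpha,\beta}$, whose df is in $RV_\alpha$. It states that $F\in RV_\alpha$ if $1/R$ is in the Gumbel max-domain of attraction. It also states that $F\in RV_\gamma$ with $0<\gamma<\alpha$ implies $H\in RV_\gamma$, together with regular variation of the density of $W$. At the critical index $\gamma=\alpha$ it gives no converse.

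Below the critical index the problem is understood for every $G\in RV_\alpha$. By Theorem 2.3 of Jacobsen et al.\ (2009), $F\in RV_\gamma$ implies $H\in RV_\gamma$ provided that $\E{S^{-\gamma-i\theta}}\ne0$ for all real $\theta$, and this proviso cannot be removed. See Damek et al.\ (2014) for random vectors. These results need $\E{S^{-\gamma-\delta}}<\infty$ for some $\delta>0$, which never holds when $\gamma=\alpha$.

At the critical index, Theorem 3 of Embrechts and Goldie (1980) gives $F\in RV_\alpha$ if $H\in RV_\alpha$ or $H=o(G)$. The closest earlier work that we know is Xu et al.\ (2015), written in terms of $-\ln R,-\ln S\ge0$. They assume the one-sided regularity condition
\begin{equation}\label{side}
\liminf_{x\downarrow0}H(tx)/H(x)\ge t^\alpha,\qquad t>1.
\end{equation}
Under \eqref{side}, their Lemma 2.1 shows that $F\in RV_\alpha$ implies
\begin{equation}\label{defect}
H(tx)-t^\alpha H(x)=o(F(x)),\qquad x\downarrow0,\quad\text{for all }t>0,
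\end{equation}
and their Theorem 2.1 gives the reverse implication when $o(F(x))$ is strengthened to $o(G(x))$. For $S=B_{\alpha,1}$ the df $F$ is an explicit integral of $H$, and exact criteria are known. See Maulik and Resnick (2004), Kevei (2021) and Omey and Cadena (2022).

Our aim is a criterion at the critical index that assumes nothing about the unobserved factor $R$. For every $G\in RV_\alpha$, condition \eqref{defect} is sufficient for $F\in RV_\alpha$; this is the easy half. We show that it is necessary for all $R$ if and only if $S$ has a certain cancellation property. When $\E{S^{-\alpha}}<\infty$, this property is again the absence of Mellin zeros. The main case is $\E{S^{-\alpha}}=\infty$, which includes the beta laws. Here we prove
\begin{equation}\label{headline}
F\in RV_\alpha\quad\Longleftrightarrow\quad H(x)=o(F(x)),\quad x\downarrow0,
\end{equation}
provided that $x^{-\alpha}G(x)$ does not tend to 0 or has the order of a monotone function. Mellin zeros play no role. We also construct counterexamples to \eqref{headline} in which $x^{-\alpha}G(x)$ is within an arbitrarily slowly growing unbounded factor of a monotone function.

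For beta scaling, the Gumbel assumption of Hashorva (2010) is thus replaced by a necessary and sufficient condition, and the missing converse at $\gamma=\alpha$ is supplied. We extend the statement about the density to $\gamma=\alpha$ when $\beta\ge1$, and show that it fails when $\beta<1$.

The paper is organized as follows. Section 2 fixes the notation. Section 3 deals with the cancellation property, and Section 4 contains the main results on lower tails. Two applications are given in Section 5. All proofs are in Section 6.

\section{Preliminaries}
Throughout, $R$ and $S$ are independent with values in $(0,\infty)$, and
$$G(x)=x^\alpha L(x)\in RV_\alpha,\qquad \alpha\in(0,\infty).$$
This means that $G>0$ on $(0,\infty)$ and $G(tx)/G(x)\to t^\alpha$ as $x\downarrow0$ for all $t>0$. We do not assume $S\le1$, and $H$ may vanish near 0. Asymptotic relations in $x$ refer to $x\downarrow0$. We write $f_1\asymp f_2$ if $f_1/f_2$ lies between two positive constants, and we put $0\cdot\infty=0$. By independence,
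\begin{equation}\label{basic}
F(x)=\E{G(x/R)}=\E{H(x/S)}\ge H(sx)G(1/s),\qquad s,x>0.
\end{equation}
In particular $F>0$ and $G=O(F)$, so $F\in RV_\gamma$ is impossible for $\gamma>\alpha$. In the infinite moment case we use the following condition.

\medskip
\noindent{\bf (M)}\quad Either $\limsup_{x\downarrow0}L(x)>0$, or $L\asymp L_0$ near 0 for some positive monotone function $L_0$.
\medskip

Several proofs use a logarithmic scale. Put $\ell(y)=L(e^{-y})$, $y\in\R$. Then $\ell$ and $1/\ell$ are locally bounded, and $\ell(y+h)/\ell(y)\to1$ as $y\to\infty$. Moreover
\begin{equation}\label{ell}
\ell(y)\le e^{\alpha y}\ \ (y\in\R),\qquad \ell(y)\ge G(1)e^{\alpha y}\ \ (y\le0),\qquad \int_\R\ell(y)\,dy=\frac{\E{S^{-\alpha}}}{\alpha}.
\end{equation}
For a positive Radon measure $\mu$ on $\R$ let $V_\mu(s)=\int_{[-\ln s,\infty)}e^{-\alpha z}\mu(dz)$, $s>0$. Every non-decreasing right-continuous $V:(0,\infty)\to[0,\infty)$ with $V(0+)=0$ is of this form. Fubini's theorem gives
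\begin{equation}\label{dict}
e^{\alpha y}\,\E{V_\mu(e^{-y}/S)}=\int_\R\ell(y-z)\,\mu(dz)=:(\ell*\mu)(y).
\end{equation}
We also write $e_\alpha(y)=e^{\alpha y}\mathbf 1(y\le0)$.

We use Potter's bounds and the following form of Wiener's theorem (see Bingham et al.\ (1987)): if $k\in L^1(\R)$ has a zero-free Fourier transform, $v$ is bounded and $k*v=0$, then $v=0$ almost everywhere. By the lemma of Breiman (1965), $H\in RV_\gamma$ with $0<\gamma<\alpha$ implies $F(x)/H(x)\to\E{S^{-\gamma}}$.

\section{Cancellation Property of the Scaling Factor}
The next notion is adapted from Jacobsen et al.\ (2009), who study it when $\E{S^{-\gamma-\delta}}<\infty$ for some $\delta>0$.

\begin{de}
Let $\gamma\in(0,\alpha]$. We say that $S$ has the property $C_\gamma$ if every non-decreasing right-continuous $V:(0,\infty)\to[0,\infty)$ with
\begin{equation}\label{cancel}
\E{V(s/S)}=s^\gamma,\qquad s>0,
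\end{equation}
is a constant multiple of $s^\gamma$.
\end{de}

If $\E{S^{-\alpha}}=\infty$, no multiple of $s^\alpha$ solves \eqref{cancel} with $\gamma=\alpha$. In that case $C_\alpha$ says that there is no solution at all. Part a) below is the usual consequence of Wiener's theorem; the new statements are b) and c).

\begin{theo}\label{th:cancel}
a) Let $\gamma\in(0,\alpha]$ and $\E{S^{-\gamma}}<\infty$. Then $C_\gamma$ holds if and only if
\begin{equation}\label{mellin}
\E{S^{-\gamma-i\theta}}\ne0\quad\text{for all }\theta\in\R.
\end{equation}

b) Suppose that $\E{S^{-\alpha}}=\infty$ and {\rm(M)} holds. Then no non-decreasing right-continuous $V:(0,\infty)\to[0,\infty)$ satisfies $\E{V(s/S)}\asymp s^\alpha$ on $(0,\infty)$. In particular $C_\alpha$ holds.

c) Let $\alpha>0$, and let $\chi:(0,1]\to[1,\infty)$ be non-increasing with $\chi(0+)=\infty$. There is a random variable $S\in(0,1)$ with $G\in RV_\alpha$ and $\E{S^{-\alpha}}=\infty$ for which $C_\alpha$ fails, although
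\begin{equation}\label{near}
L_0(x)\le L(x)\le C\chi(x)L_0(x),\qquad x\in(0,1],
\end{equation}
for a positive increasing function $L_0$ and a constant $C$.
\end{theo}

\noindent{\bf Example 1.} Let $S=B_{\alpha,\beta}$, with density proportional to $s^{\alpha-1}(1-s)^{\beta-1}$ on $(0,1)$. Then
$$L(0+)=c_{\alpha,\beta}:=\frac{\Gamma(\alpha+\beta)}{\Gamma(\alpha+1)\Gamma(\beta)},\qquad
\E{S^{-z}}=\frac{\Gamma(\alpha+\beta)\Gamma(\alpha-z)}{\Gamma(\alpha)\Gamma(\alpha+\beta-z)}\ne0\quad(\mathrm{Re}\,z<\alpha).$$
So $C_\gamma$ holds for all $\gamma\in(0,\alpha]$.

\medskip
\noindent{\bf Example 2.} Let $S=S_0\zeta$ with independent factors, where $S_0$ has df in $RV_\alpha$ and $\pk{\zeta=e^{-1}}=1-\pk{\zeta=1}=1/(1+e^\alpha)$. Then $\E{\zeta^{-\alpha-i\pi}}=0$. Hence $C_\alpha$ fails whenever $\E{S_0^{-\alpha}}<\infty$. It holds for $S_0=B_{\alpha,\beta}$ in spite of this zero.

\section{Lower Tail Asymptotics}
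We first identify the scaling factors for which \eqref{defect} is an exact criterion.

\begin{theo}\label{th:general}
Let $G\in RV_\alpha$ with $\alpha>0$.

a) Condition \eqref{defect} implies $F\in RV_\alpha$. If $\E{S^{-\alpha}}=\infty$, then \eqref{defect} is equivalent to $H(x)=o(F(x))$.

b) The implication from $F\in RV_\alpha$ to \eqref{defect} holds for every $R$ if and only if $S$ has the property $C_\alpha$.
\end{theo}

Together with Theorem \ref{th:cancel}, this leads to our main result.

\begin{theo}\label{th:main}
Let $G(x)=x^\alpha L(x)\in RV_\alpha$ with $\alpha>0$.

a) Suppose that $\E{S^{-\alpha}}=\infty$ and {\rm(M)} holds. For every positive $R$ independent of $S$ the following are equivalent:
\begin{itemize}
\item[(i)] $F\in RV_\alpha$;
\item[(ii)] $F(tx)/F(x)\to t^\alpha$ for one positive $t\ne1$;
\item[(iii)] $H(x)=o(F(x))$;
\item[(iv)] $H(x)=o\bigl(x^\alpha\,\E{R^{-\alpha}L(x/R);\,R>x}\bigr)$.
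\end{itemize}

b) Suppose that $\E{S^{-\alpha}}<\infty$. Then $F\in RV_\alpha$ is equivalent to \eqref{defect} for every $R$ if and only if \eqref{mellin} holds with $\gamma=\alpha$.

c) In a), condition {\rm(M)} cannot be replaced by \eqref{near}. For all $\alpha$ and $\chi$ as in Theorem \ref{th:cancel} c) there are independent $R,S\in(0,1]$ such that $G\in RV_\alpha$, $\E{S^{-\alpha}}=\infty$, \eqref{near} holds and
$$F\in RV_\alpha,\qquad \limsup_{x\downarrow0}H(x)/F(x)>0.$$
\end{theo}

The next result includes the indices below $\alpha$ and the density of $W$. Part a) is due to Jacobsen et al.\ (2009), and is stated to complete the picture.

\begin{prop}\label{pr:dens}
Let $\gamma\in(0,\alpha]$. Suppose that $C_\gamma$ holds and $F\in RV_\gamma$.

a) If $\gamma<\alpha$, then $H(x)/F(x)\to1/\E{S^{-\gamma}}$, and so $H\in RV_\gamma$.

b) Suppose that $S$ has an almost everywhere continuous density $g$, and that $sg(s)/G(s)$ is bounded on $(0,\infty)$ and tends to $\alpha$ as $s\downarrow0$. Then the density $f_W(x)=\E{g(x/R)/R}$ of $W$ satisfies $xf_W(x)/F(x)\to\gamma$. In particular $f_W\in RV_{\gamma-1}$.
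\end{prop}

For $S=B_{\alpha,\beta}$ we write $H_{\alpha,\beta}$ and $h_{\alpha,\beta}$ for $F$ and $f_W$.

\begin{korr}\label{co:beta}
Let $\alpha,\beta>0$, and put $U(x)=\E{R^{-\alpha};\,R>x}$.

a) $H_{\alpha,\beta}\in RV_\alpha$ if and only if $U\in RV_0$. In that case $H_{\alpha,\beta}(x)=(1+o(1))c_{\alpha,\beta}\,x^\alpha U(x)$.

b) Let $\gamma\in(0,\alpha]$. If $\beta\ge1$, then $H_{\alpha,\beta}\in RV_\gamma$ implies $h_{\alpha,\beta}\in RV_{\gamma-1}$. If $\beta<1$, there is an $R$ with $H,H_{\alpha,\beta}\in RV_\gamma$ for which no version of the density of $W$ is regularly varying.
\end{korr}

\begin{remark}
1) If $1/R$ is in the Gumbel max-domain of attraction, then $U$ has a finite positive limit. So Corollary \ref{co:beta} a) contains the first statement of Theorem 4.1 in Hashorva (2010). For $\beta=1$ it follows from Kevei (2021). Part b) shows that the density statement in Hashorva (2010) needs the restriction $\beta\ge1$.

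2) Under $C_\alpha$, Theorem \ref{th:general} is a converse of the Embrechts--Goldie theorem. If $F\in RV_\alpha$, then $H(tx_n)/H(x_n)\to t^\alpha$ along every sequence $x_n\downarrow0$ on which $H/F$ stays away from 0. Condition \eqref{side} is not needed.

3) Two questions are left open. When $\E{S^{-\alpha}}=\infty$ and (M) fails, we have no explicit test for $C_\alpha$. When $C_\alpha$ fails, we do not describe all $R$ with $F\in RV_\alpha$.
\end{remark}

\section{Applications}
\subsection{Change of the Deflator}
Often only the order of magnitude of $G$ near 0 is known. The following comparison principle shows when this is enough.

\begin{korr}\label{co:comp}
Let $S_1,S_2$ be independent of $R$, with dfs $G_1,G_2\in RV_\alpha$ such that $G_1=O(G_2)$. Suppose that $S_1$ has the property $C_\alpha$. If the df of $RS_1$ is in $RV_\alpha$, then so is the df of $RS_2$.
\end{korr}

For instance, $U\in RV_0$ is necessary and sufficient for $F\in RV_\alpha$ whenever $G\in RV_\alpha$ and $G(x)\asymp x^\alpha$ near 0.

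\subsection{Repeated Beta Scaling}
Suppose that $L(x)\asymp(1+\ln(1/x))^p$ on $(0,1]$ with $p\ge-1$. Then (M) holds, and $\E{S^{-\alpha}}=\infty$ by \eqref{ell}. Theorem \ref{th:main} a) shows that $F\in RV_\alpha$ if and only if
\begin{equation}\label{logp}
x^{-\alpha}H(x)=o\bigl(\E{R^{-\alpha}(1+\ln(R/x))^p;\,R>x}\bigr).
\end{equation}
This applies with $p=k-1$ to a product $S=B_{\alpha,\beta_1}\cdots B_{\alpha,\beta_k}$ of independent beta variables. Indeed, $G\in RV_\alpha$ by the Embrechts--Goldie theorem. By \eqref{basic} the order of $G$ does not change if each $\beta_j$ is replaced by 1, and then $-\ln S$ is gamma distributed with shape $k$ and rate $\alpha$.

\medskip
\noindent{\bf Example 3.} Fix $r>0$ and put $w_n=2^{rn(n+1)/2}$. Let $\pk{R=\exp(-2^n)}$ be proportional to $w_n\exp(-\alpha2^n)$, $n\ge1$. At $x=\exp(-2^n)$ the left side of \eqref{logp} is at least of order $w_n=2^{rn}w_{n-1}$, while the expectation is $O(2^{n\max(p,0)}w_{n-1})$. So \eqref{logp} fails if $p\le r$. If $p>r$ and $y=-\ln x\in(2^{n-1},2^n]$, the ratio of the left side to the expectation is
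$$O\bigl(2^{rn}e^{-\alpha(2^n-y)}(1+y-2^{n-1})^{-p}\bigr).$$
This tends to 0, since $2^n-y$ or $y-2^{n-1}$ is at least $2^{n-2}$. Thus the df of $RB_{\alpha,\beta_1}\cdots B_{\alpha,\beta_k}$ is in $RV_\alpha$ exactly when $k>r+1$. Arbitrarily many beta deflations may therefore be needed to reach $RV_\alpha$.

\section{Further Results and Proofs}
We begin with three lemmas. The first follows the compactness method of Jacobsen et al.\ (2009). At the critical index the values of $R$ much larger than $x$ are not negligible, and they produce the extra term $ds^\alpha$.

\begin{lem}\label{le:limit}
Every positive sequence tending to 0 has a subsequence $(x_n)$ with the following property. There are a non-decreasing right-continuous $V:(0,\infty)\to[0,\infty)$, a constant $d\ge0$ and a countable set $\mathcal N$ such that $H(x_ns)/F(x_n)\to V(s)$ at the continuity points of $V$, and
\begin{equation}\label{limit}
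\lim_{n\to\infty}\frac{F(x_ns)}{F(x_n)}=\E{V(s/S)}+ds^\alpha<\infty,\qquad s\notin\mathcal N.
\end{equation}
If $V$ is continuous, $\mathcal N$ is empty.
\end{lem}

\pf{Lemma \ref{le:limit}}
By \eqref{basic}, $H(x_ns)/F(x_n)\le1/G(1/s)$. Helly's theorem therefore gives a subsequence and a limit $V$. Let $\mathcal N$ be the set of products of a discontinuity point of $V$ and an atom of $S$. For $s\notin\mathcal N$, the point $s/S$ is almost surely a continuity point of $V$.

Let $M$ be a continuity point of $V$, and write $F(x_ns)/F(x_n)=I_n(s,M)+J_n(s,M)$, where
$$I_n(s,M)=\frac{\E{H(x_n\min(M,s/S))}}{F(x_n)},\qquad J_n(s,M)=\frac{\E{G(x_ns/R);\,R>Mx_n}}{F(x_n)}.$$
By bounded convergence, $I_n(s,M)\to I(s,M):=\E{V(\min(M,s/S))}$ for $s\notin\mathcal N$.

Fix $s_0\in(0,1)\setminus\mathcal N$, and pass to a further subsequence on which $F(x_ns_0)/F(x_n)\to b\in[0,1]$. Then $J_n(s_0,M)\to b-I(s_0,M)\ge0$. As $M\uparrow\infty$ this limit decreases to a number that we call $ds_0^\alpha$. Since $J_n(s_0,M)\le1$,
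$$|J_n(s,M)-(s/s_0)^\alpha J_n(s_0,M)|\le\ve_M:=\sup_{u<1/M}\Bigl|\frac{G(su)}{G(s_0u)}-(s/s_0)^\alpha\Bigr|,$$
and $\ve_M\to0$ as $M\to\infty$. So for $s\notin\mathcal N$ the upper and lower limits of $F(x_ns)/F(x_n)$ are within $\ve_M$ of $I(s,M)+(s/s_0)^\alpha(b-I(s_0,M))$. In particular they are finite. Letting $M\to\infty$ gives \eqref{limit}. \QED

The second lemma replaces Wiener's theorem for non-integrable kernels. The divergence used in the last step of its proof is familiar from Erickson (1973).

\begin{lem}\label{le:mono}
Let $m$ vanish on $(-\infty,0)$ and be positive, non-increasing and right-continuous on $[0,\infty)$. Suppose that $m(y)\to0$ as $y\to\infty$ and $\int m=\infty$. Then there is no measurable $v\ge0$ with $m*v\asymp1$ on $\R$.
\end{lem}

\pf{Lemma \ref{le:mono}}
Suppose there is one, and put $w(z)=v(-z)$. For some $0<c\le C$,
$$c\le\psi(y):=\int_y^\infty m(z-y)w(z)\,dz\le C,\qquad y\in\R.$$
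Let $\lambda$ be the finite measure on $(0,\infty)$ with $\lambda(z,\infty)=m(z)$, $z\ge0$. For $T>0$ put
$$K(T)=\int_0^Tm(z)\,dz,\qquad \phi(T)=\frac T{K(T)},\qquad N(T)=\int_0^Tw(z)\,dz.$$
The function $\phi$ is continuous, non-decreasing and unbounded. Also $m\le1/\phi$ and $\phi(2T)\le2\phi(T)$. Integrating $\psi$ over $[a-T,a+T]$ and keeping only $z\in[a,a+T]$ gives
\begin{equation}\label{window}
\int_a^{a+T}w(z)\,dz\le2C\phi(T),\qquad a\in\R.
\end{equation}

We next bound $N$ from below. Let $0<T\le T'$. The average of $m(z-y)$ over $y\in[0,T]$ is always at most $1/\phi(T)$. For $z>T$ it is also at most $m(z-T)=m(z)+\lambda(z-T,z]$. Averaging $\psi$ over $[0,T]$ therefore yields
\begin{equation}\label{three}
c\le\frac{N(2T')}{\phi(T)}+\int_{2T'}^\infty m(z)w(z)\,dz+\int_{2T'}^\infty\lambda(z-T,z]\,w(z)\,dz.
\end{equation}
By Fubini's theorem and \eqref{window}, the last term is at most
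$$\int_{(T',\infty)}\int_a^{a+T}w(z)\,dz\,\lambda(da)\le2C\phi(T)m(T')\le2C\phi(T)/\phi(T').$$
For large $T'$ we can choose $T\le T'$ with $\phi(T)=c\phi(T')/(8C)$. The last term of \eqref{three} is then at most $c/4$. So is the middle term for large $T'$, because $\psi(0)<\infty$. Hence
$$N(2T')\ge\frac c2\,\phi(T)\ge\frac{c^2}{32C}\,\phi(2T')$$
for all large $T'$. Since $\int N\,d\lambda=\psi(0)<\infty$, we conclude that $\int\phi\,d\lambda<\infty$.

It follows that $Tm(T)/K(T)=\phi(T)m(T)\le\int_{(T,\infty)}\phi\,d\lambda\to0$. Now $K(T)=\int_{(0,T]}a\,\lambda(da)+Tm(T)$ tends to infinity. So for every fixed $b>0$,
$$\int_{(b,\infty)}\phi\,d\lambda\ge\frac1{K(T)}\int_{(b,T]}a\,\lambda(da)\to1,\qquad T\to\infty.$$
This contradicts $\int\phi\,d\lambda<\infty$. \QED

The third lemma turns a solution of \eqref{cancel} into a random variable.

\begin{lem}\label{le:embed}
If $\E{S^{-\alpha}}=\infty$ and $C_\alpha$ fails, then there is an $R\in(0,1]$ with $F\in RV_\alpha$ and $\limsup_{x\downarrow0}H(x)/F(x)>0$.
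\end{lem}

\pf{Lemma \ref{le:embed}}
A solution of \eqref{cancel} has $V(0+)=0$. So by \eqref{dict} there is a measure $\nu$ with $\ell*\nu\equiv1$. Then $\nu[a,a+1]\le1/\inf_{[0,1]}\ell$ for all $a$, and hence
\begin{equation}\label{nutail}
\int_{[a,\infty)}e^{-\alpha z}\nu(dz)\le Ce^{-\alpha a},\qquad a\in\R.
\end{equation}
Put $\tau_n(z)=\max(1-|z|/n,0)$ and $f_n=\ell*(\tau_n\nu)$. By \eqref{ell} and \eqref{nutail},
$$0\le f_n(y)\le\min(1,Ce^{\alpha(y+n)}).$$

Fix $h\in\R$. We claim that $\ve_n:=\sup_y|f_n(y+h)-f_n(y)|\to0$. With $\Delta=\ell(\cdot+h)-\ell$ we have $\Delta*\nu=0$ and $|\Delta|*\nu\le2$. Thus
$$f_n(y+h)-f_n(y)=\int\Delta(y-z)\bigl(\tau_n(z)-\tau_n(y)\bigr)\nu(dz).$$
Splitting the integral according to $y-z>M$, $|y-z|\le M$ and $y-z<-M$ gives
$$\ve_n\le\sup_{u>M}\frac{|\Delta(u)|}{\ell(u)}+\frac{2M}n+C(1+e^{\alpha h})e^{-\alpha M}.$$
The claim follows by letting $n\to\infty$ and then $M\to\infty$.

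Let $\Lambda(y)=\int_{-\infty}^y\ell(u)\,du$. Then $\Lambda(y)\uparrow\infty$, and therefore $\Lambda(y+u)/\Lambda(y)\to1$ as $y\to\infty$ for each $u$. Also $e^{-\alpha y}\Lambda(y)=\int_0^\infty e^{-\alpha u}G(e^{u-y})\,du$ is non-increasing. Choose $0<z_1<z_2<\cdots$ such that $w_n=\Lambda(z_n)$ satisfies
$$w_{n+1}\ge2w_n,\qquad \Lambda(z_n+3n)\le2w_n.$$
Put $y_n=z_n+2n$, and let $\nu_n$ be the measure $\tau_n\nu$ shifted to the right by $y_n$. Let $\mu$ be the sum of Lebesgue measure on $[0,\infty)$ and $\sum_nw_n\nu_n$. It is carried by $[0,\infty)$, and
$$f(y):=(\ell*\mu)(y)=\Lambda(y)+\sum_{n\ge1}w_nf_n(y-y_n).$$

If $z_n>y$, then $w_n\le e^{\alpha(z_n-y)}\Lambda(y)$, and so $w_nf_n(y+h-y_n)\le Ce^{\alpha h}e^{-\alpha n}\Lambda(y)$. Hence $f$ is finite, and these terms contribute $o(\Lambda(y))$ to $f(y+h)$ and to $f(y)$ as $y\to\infty$. For the other terms, $\sum_{z_n\le y}w_n\le2\Lambda(y)$, and therefore $\sum_{z_n\le y}w_n\ve_n=o(\Lambda(y))$. Consequently
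$$\Lambda(y)\le f(y)\le(3+o(1))\Lambda(y),\qquad f(y+h)-f(y)=o(f(y)),\qquad y\to\infty.$$

By \eqref{ell}, $V_\mu(1)\le f(0)/G(1)<\infty$. So $H=V_\mu/V_\mu(1)$ is a df on $(0,1]$. The measure $\mu$ does not depend on $h$, and \eqref{dict} shows that $F\in RV_\alpha$. Finally, choose $a$ with $\nu[a,a+1]>0$ and put $x_n=e^{-y_n-a}$. Then
$$\frac{H(x_n)}{F(x_n)}\ge\frac{e^{-\alpha}w_n\int_{[a,a+1]}\tau_n\,d\nu}{f(y_n+a)}\ge(1+o(1))\frac{e^{-\alpha}\nu[a,a+1]}6,$$
which completes the proof. \QED

\pf{Theorem \ref{th:cancel}}
a) Let $\rho(dy)=e^{\gamma y}\pk{-\ln S\in dy}$. This is a finite measure with Fourier transform $\E{S^{-\gamma-i\theta}}$. If $V$ solves \eqref{cancel}, then $v(y)=e^{\gamma y}V(e^{-y})$ satisfies $v*\rho=1$. It is bounded, since $G(1)V(s)\le\E{V(s/S)}$. Under \eqref{mellin}, apply Wiener's theorem to $v-1/\rho(\R)$ and to the convolution of $\rho$ with a Gaussian density. It shows that $v$ is constant almost everywhere, and hence everywhere by one-sided continuity.

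If \eqref{mellin} fails at $\theta$, then $\theta\ne0$. For small $\ve>0$ the function $s^\gamma(1+\ve\cos(\theta\ln s))/\E{S^{-\gamma}}$ is increasing and solves \eqref{cancel}.

\medskip
b) Such a $V$ would have $V(0+)=0$. By \eqref{dict} there would be a measure $\nu\ne0$ with $c\le\ell*\nu\le C$ on $\R$, where $c>0$. Put $\ell^*=\limsup_{y\to\infty}\ell(y)$.

Suppose that $\ell^*>0$, and take $y_n\to\infty$ with $\ell(y_n)\to\ell^*$. Then $\ell(y_n-z)\to\ell^*$ for every $z$, and Fatou's lemma gives $\ell^*\nu(\R)\le C$. So $\nu$ is finite and $\ell$ is bounded. By dominated convergence $(\ell*\nu)(y)\to0$ as $y\to-\infty$, a contradiction.

Suppose that $\ell^*=0$. By (M) and \eqref{ell}, $\ell\asymp m$ on $[0,\infty)$ for some $m$ as in Lemma \ref{le:mono}. In particular $m(y+1)\asymp m(y)$ for $y\ge0$. It follows that
$$(m*e_\alpha)(y)=\int_0^\infty m(y+u)e^{-\alpha u}\,du$$
has the order of $m(y)$ for $y\ge0$. For $y<0$ it is a constant multiple of $e^{\alpha y}$. Thus $m*e_\alpha\asymp\ell$ on $\R$, and $v=e_\alpha*\nu$ satisfies $m*v\asymp1$. This contradicts Lemma \ref{le:mono}.

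\medskip
c) We construct a non-integrable kernel $q$ and a function $v$ of Riesz product type such that $q*v$ is a positive constant. All kernels vanish on $(-\infty,0)$. We write $\hat k(\xi)=\int_0^\infty e^{i\xi y}k(y)\,dy$ and $\tilde\chi(y)=\chi(e^{-y})$.

\smallskip
{\it Step 1: the building blocks.} Start with $T_0=1$ and $q_0(y)=e^{-y}$. We choose numbers $T_n$ and smooth functions $q_n$ on $[0,\infty)$ inductively. Put
$$Q_n=q_0+\dots+q_n,\qquad a_n=\int_0^\infty Q_n(y)\,dy,\qquad Z_n=\Bigl\{\sum_{j=1}^n\frac{\epsilon_j}{T_j}:\epsilon_j\in\{-1,0,1\}\Bigr\},$$
so that $a_0=1$ and $Z_0=\{0\}$. For $n\ge1$ we require
\begin{gather}
T_n\ge4T_{n-1},\qquad T_n\ge n\int_0^\infty(1+y)Q_{n-1}(y)\,dy,\label{c1}\\
\tfrac12\le T_ne^{y/T_n}q_n(y)\le2\min(\tilde\chi(y),\tilde\chi(T_n)),\qquad |q_n'(y)|\le q_n(y)/n,\qquad y\ge0,\label{c2}\\
\hat Q_n=0\ \text{ on }Z_n\setminus\{0\},\qquad 2a_{n-1}\le a_n\le2a_{n-1}+3.\label{c3}
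\end{gather}
By \eqref{c1}, the $3^n$ sums in $Z_n$ are distinct and lie in $(-1,1)$.

Suppose that stage $n-1$ is complete, and put $z=-a_{n-1}-1/(1-i)$. Take a smooth $b\ge0$ with compact support in $(1,\infty)$ such that $\hat b(1)=z$ and $\int b\le|z|+1$. A suitable multiple of a narrow symmetric bump centred at a point $y_0>2$ with $e^{iy_0}=z/|z|$ will do. Then $k(y)=e^{-y}+b(y)$ satisfies
$$\hat k(\pm1)=-a_{n-1},\qquad a_{n-1}\le\hat k(0)\le a_{n-1}+3,\qquad k(y)\le Ae^{-y},\qquad |k'|\le Ak$$
for some constant $A$.

For large $T$ let $Z=Z_{n-1}+\{-1/T,0,1/T\}$. We look for $q_n$ in the form
$$q_n(y)=T^{-1}k(y/T)(1+P(y)),\qquad P(y)=\sum_{\xi\in Z}c_\xi e^{-i\xi y}.$$
We impose $\hat q_n(0)=\hat k(0)$, and $\hat q_n=-\hat Q_{n-1}$ on $Z\setminus\{0\}$. These conditions imply \eqref{c3}. They form the linear system
\begin{equation}\label{system}
\sum_{\xi\in Z}\hat k(T(\eta-\xi))\,c_\xi=r_\eta,\qquad\eta\in Z,
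\end{equation}
where $r_0=0$ and $r_\eta=-\hat Q_{n-1}(\eta)-\hat k(T\eta)$ for $\eta\ne0$.

Index $\eta=\sigma+j/T$ by $(\sigma,j)\in Z_{n-1}\times\{-1,0,1\}$, and let $T\to\infty$. By the Riemann--Lebesgue lemma, the matrix in \eqref{system} tends to a block diagonal matrix with blocks $(\hat k(j-j'))_{j,j'}$. These blocks are positive definite because $k>0$. For $\sigma\ne0$ we have $r_\eta\to-\hat Q_{n-1}(\sigma)=0$. For $\sigma=0$ and $j=\pm1$ we have $r_\eta\to-a_{n-1}-\hat k(\pm1)=0$.

Thus \eqref{system} has a unique solution for large $T$, and $\sum|c_\xi|\to0$. The conjugate of $P$ satisfies the same conditions, so $P$ is real. Also $|P|,|P'|\le\sum|c_\xi|$. Choose $T=T_n$ so large that \eqref{c1} holds and
$$\sum|c_\xi|\le\frac1{4n},\qquad \frac A{T_n}\le\frac1{2n},\qquad \tilde\chi(T_n)\ge A.$$
Since $b(y/T_n)=0$ for $y\le T_n$, this gives \eqref{c2} and completes the induction.

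\smallskip
{\it Step 2: the scaling factor.} Put $q=\sum_{n\ge0}q_n$ and $m(y)=\sum_{n\ge0}T_n^{-1}e^{-y/T_n}$. By \eqref{c2}, the series for $q$ and $q'$ converge locally uniformly, and $m/2\le q\le2\tilde\chi m$ on $[0,\infty)$. For each $n\ge1$ we have $|q'|\le Q_{n-1}+q/n$. Moreover $Q_{n-1}(y)=O(e^{-y/T_{n-1}})=o(q_n(y))$ as $y\to\infty$. Hence $q'(y)/q(y)\to0$. By \eqref{c3}, $2^{-n}a_n$ converges to some $\kappa\in[1,4]$, so $\int q=\infty$.

Let $-\ln S$ have density $c_0e^{-\alpha y}q(y)$ on $(0,\infty)$, where $c_0$ is the normalizing constant. Then $\E{S^{-\alpha}}=\infty$ and $\ell=c_0\,e_\alpha*q$. Since $q'/q\to0$, dominated convergence gives $\ell(y)/q(y)\to c_0/\alpha$ as $y\to\infty$. So $G\in RV_\alpha$, and \eqref{near} holds with $L_0(x)$ a multiple of $m(-\ln x)$.

\smallskip
{\it Step 3: the solution.} Let
$$v_n(y)=\prod_{j=1}^n\frac{1+\cos(y/T_j)}2,\qquad v=\lim_{n\to\infty}v_n.$$
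The trigonometric polynomial $v_n$ has frequencies in $Z_n$ and constant term $2^{-n}$. So \eqref{c3} gives $Q_n*v_n\equiv2^{-n}a_n$. Further,
$$0\le v_n(y)-v(y)\le\sum_{j>n}\frac{|y|}{2T_j}\le\frac{|y|}{T_{n+1}}.$$
By \eqref{c1}, therefore, $|(Q_n*v)(y)-2^{-n}a_n|\le(1+|y|)/(n+1)$. Monotone convergence yields $q*v\equiv\kappa$, and so $\ell*v\equiv c_0\kappa/\alpha$. Put $\nu(dy)=\alpha v(y)\,dy/(c_0\kappa)$. By \eqref{dict}, $V_\nu$ solves \eqref{cancel} with $\gamma=\alpha$. Hence $C_\alpha$ fails. \QED

In the next three proofs it suffices to verify each limit relation along the subsequences provided by Lemma \ref{le:limit}. We use the notation of that lemma.

\medskip
\pf{Theorem \ref{th:general}}
a) Lemma \ref{le:limit} and monotonicity show that $F(tx)=O(F(x))$ for each $t>0$. So \eqref{defect} gives $V(ts)=t^\alpha V(s)$ whenever $s$ and $ts$ are continuity points. Hence $V(s)=cs^\alpha$ with $c\ge0$. By \eqref{limit}, $c'=c\,\E{S^{-\alpha}}+d$ is finite and $F(x_ns)/F(x_n)\to c's^\alpha$ for $s\notin\mathcal N$. By monotonicity this holds for all $s>0$, and $s=1$ gives $c'=1$. Thus $F\in RV_\alpha$.

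If $\E{S^{-\alpha}}=\infty$, then $c=0$, and so $H=o(F)$. Conversely, $H=o(F)$ implies \eqref{defect} because $F(tx)=O(F(x))$.

\smallskip
b) Assume $C_\alpha$ and $F\in RV_\alpha$. By \eqref{limit} and monotonicity, $\E{V(s/S)}=(1-d)s^\alpha$ for all $s>0$. If $d=1$, then $V=0$. If $d<1$, then $C_\alpha$ applies to $V/(1-d)$. In both cases $V(s)=cs^\alpha$ with $c\ge0$, which gives \eqref{defect}.

Now assume that $C_\alpha$ fails. If $\E{S^{-\alpha}}=\infty$, Lemma \ref{le:embed} and part a) provide an $R$ for which $F\in RV_\alpha$ and \eqref{defect} fails. Otherwise, by Theorem \ref{th:cancel} a), there is a $\theta\ne0$ with
$$\int_\R e^{i\theta y}\ell(y)\,dy=\frac{\E{S^{-\alpha-i\theta}}}{\alpha+i\theta}=0.$$
Take $\mu(dz)=(1+\cos\theta z)\mathbf 1(z>0)\,dz$ and $H=V_\mu/V_\mu(1)$. Then $(\ell*\mu)(y)\to\int\ell$ as $y\to\infty$, so $x^{-\alpha}F(x)$ has a finite positive limit. But
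$$e^{\alpha y}V_\mu(e^{-y})=\frac1\alpha+\mathrm{Re}\,\frac{e^{i\theta y}}{\alpha-i\theta},\qquad y>0,$$
so \eqref{defect} fails for $t=e^{\pi/\theta}$. \QED

\pf{Theorem \ref{th:main}}
a) The difference $F(x)-\E{G(x/R);\,R>x}$ lies in $[0,H(x)]$, so (iii) and (iv) are equivalent. Theorem \ref{th:general} a) shows that (iii) implies (i), and (i) clearly implies (ii).

Assume (ii), and put $\Psi(s)=\E{V(s/S)}$. Choose $s_1>0$ such that $t^js_1\notin\mathcal N$ for all integers $j$. By (ii) and \eqref{limit}, $\Psi(t^js_1)=t^{j\alpha}\Psi(s_1)$ for all $j$. If $\Psi(s_1)>0$, monotonicity gives $\Psi(s)\asymp s^\alpha$ on $(0,\infty)$, which Theorem \ref{th:cancel} b) excludes. So $\Psi=0$ and $V=0$. This proves (iii).

Part b) follows from Theorem \ref{th:general} and Theorem \ref{th:cancel} a). Part c) follows from Theorem \ref{th:cancel} c) and Lemma \ref{le:embed}. \QED

\pf{Proposition \ref{pr:dens}}
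By \eqref{limit} and monotonicity, $\E{V(s/S)}+ds^\alpha=s^\gamma$ for all $s>0$. If $\gamma<\alpha$, letting $s\to\infty$ shows that $d=0$. For every $\gamma\in(0,\alpha]$, the property $C_\gamma$ now gives $V(s)=cs^\gamma$ with $c\,\E{S^{-\gamma}}+d=1$. This proves a).

For b), put $k(s)=sg(s)$, so that $xf_W(x)=\E{k(x/R)}$. The function $k$ is bounded and almost everywhere continuous. The measures with distribution functions $H(x_n\,\cdot)/F(x_n)$ converge weakly on $[0,M]$ to the absolutely continuous measure $dV$. Hence
$$\frac{\E{k(x_n/R);\,R\le Mx_n}}{F(x_n)}\to c\gamma\int_0^Mk(1/u)u^{\gamma-1}\,du=c\gamma\,\E{S^{-\gamma};\,S>1/M}.$$
The contribution of $R>Mx_n$ differs from $\alpha J_n(1,M)$ by at most $\sup_{s<1/M}|k(s)/G(s)-\alpha|$. Here $J_n(1,M)\to1-I(1,M)$, which tends to $d$ as $M\to\infty$. Therefore $x_nf_W(x_n)/F(x_n)\to c\gamma\,\E{S^{-\gamma}}+\alpha d=\gamma$. \QED

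\pf{Corollary \ref{co:beta}}
a) Since $L\asymp1$ on $(0,1]$, condition (iv) of Theorem \ref{th:main} reads $H(x)=o(x^\alpha U(x))$. Its equivalence with $U\in RV_0$ is classical, and we recall the argument. One direction follows from $0\le U(tx)-U(x)\le(tx)^{-\alpha}H(x)$ for $t<1$. For the other,
$$\frac{H(x)}{x^\alpha U(x)}\le\sum_{j\ge0}2^{-j\alpha}\,\frac{U(2^{-j-1}x)-U(2^{-j}x)}{U(x)}\to0$$
by Potter's bounds and dominated convergence. Under these conditions, for fixed $M>1$,
$$H_{\alpha,\beta}(x)=x^\alpha\,\E{R^{-\alpha}L(x/R);\,R>Mx}+o(x^\alpha U(x)),$$
and $U(Mx)/U(x)\to1$. Since $L(0+)=c_{\alpha,\beta}$, letting $M\to\infty$ gives the stated asymptotics.

\smallskip
b) For $\beta\ge1$, Proposition \ref{pr:dens} b) applies by Example 1. For $\beta<1$, let $R=N^{-1/\gamma}$, where $N$ is integer valued with $\pk{N\ge n}=1/n$, $n\ge1$. Then $H(x)/x^\gamma\to1$. Hence $H_{\alpha,\beta}\in RV_\gamma$, by Breiman's lemma if $\gamma<\alpha$ and by Theorem \ref{th:general} a) if $\gamma=\alpha$. At each atom $u$ of $R$,
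$$h_{\alpha,\beta}(x)\ge\pk{R=u}\,g(x/u)/u\to\infty,\qquad x\uparrow u,$$
where $g$ is the beta density. These atoms accumulate at 0. A regularly varying function is locally bounded on some interval $(0,x_0)$, so no version of the density is regularly varying. \QED

\pf{Corollary \ref{co:comp}}
Let $F_j$ be the df of $RS_j$. We have $G_1\le CG_2$ on $(0,\infty)$ for some $C$, and so $F_1\le CF_2$ by \eqref{basic}. By Theorem \ref{th:general} b), condition \eqref{defect} holds with $F_1$, and hence with $F_2$. Theorem \ref{th:general} a) gives $F_2\in RV_\alpha$. \QED

\end{document}
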